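# A Tight Computational Gap for Rooted Subgraph Detection, unless NP ⊆ P/poly

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the detection of an elevated Gaussian mean on an unknown set of $K$ vertices that satisfies the rooted conductance constraint of Aksoylar, Orecchia and Saligrama with parameter $\gamma$. Let $R=\min\{1/\gamma,\sqrt K,\sqrt{n/K}\}$. On every $n$-vertex graph, a linear-time test succeeds at $O(R\sqrt{\log n})$ times the minimax threshold for conductance $\gamma/2$. We show that this factor is essentially optimal in the worst case over graphs. For $K\approx n^\kappa$ and $\gamma\approx n^{-g}$, with any fixed $0<g<\kappa<1$, no polynomial-time test achieves the factor $Rn^{-\epsilon}$ unless NP ⊆ P/poly. The gap peaks at $n^{1/4}$. We also show that, unless P = NP, no efficient relaxation of the scan problem at some fixed conductance can be rounded with a worst-case guarantee while keeping constant conductance. Under the planted clique conjecture, a smaller polynomial gap holds on explicit graphs.

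## 1. Introduction

We study the problem of deciding, from noisy measurements on the vertices of a network, whether some well-connected set of vertices carries an elevated signal. The problem models disease outbreaks, intrusions and other events that spread along edges. Connectivity can make a faint anomaly detectable, because it reduces the number of candidate sets. It also makes the candidates hard to search.

Aksoylar, Orecchia & Saligrama (2017) describe the candidates by their *rooted conductance*: every part of the anomaly that excludes a given root must have many edges to the rest of it. They relax this condition to one linear matrix inequality and solve the resulting semidefinite program (SDP) by mirror descent. They leave worst-case rounding guarantees open, suggest that further constraints may be needed, and discuss statistical guarantees only for special graphs such as grids. In this paper we ask how well any efficient method can do on general graphs.

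**Related work and contributions:** Minimax thresholds for structured anomalies were studied by Arias-Castro et al. (2008; 2011) and Addario-Berry et al. (2010). Qian & Saligrama (2014) analyze an SDP test on one- and two-dimensional lattices. Gaps between efficient and optimal tests are known for submatrices under the planted clique conjecture (Ma & Wu, 2015; Brennan et al., 2018). Choi et al. (2026) obtain gaps for cliques, hypercliques and thick paths, with signals on edges, under a low-degree hypothesis. Worst-case complexity assumptions have given gaps for regression and learning (Zhang et al., 2014; Blanc et al., 2025). For the related problem of finding a large induced expander, Oveis Gharan & Rezaei (2015) give a rounding algorithm and a logarithmic integrality gap. We know of no earlier computational lower bound for detection under rooted conductance.

Our main contribution is the exact exponent of the worst-case gap when $K\approx n^\kappa$, $\gamma\approx n^{-g}$ and $0<g<\kappa<1$, assuming NP ⊄ P/poly (Theorems 4.1 and 4.2). Measured against the minimax threshold at conductance $\gamma/2$, the gap is
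$$R=\min\{1/\gamma,\ \sqrt K,\ \sqrt{n/K}\}$$
up to a factor $n^{\epsilon}$. The test that attains it uses only one maximum and two sums. Hence no SDP, however it is strengthened, has a polynomially better guarantee on general graphs.

Two further results complement this one. First, the original SDP has an integrality gap of $n^{1-O(\gamma)}$ on binary trees for fixed $\gamma$, and additional constraints cannot produce a rounding that keeps constant conductance unless P = NP (Section 3). Second, under the planted clique conjecture, a polynomial gap remains on explicit graphs even when the conductance is relaxed by a polynomial factor (Section 5). Proofs appear in the appendix.

## 2. Rooted Subgraph Detection

In this section we fix the model and record two tools. The graph $G=(V,E)$ is simple and connected, with $n$ vertices and root $r$. Degrees $d_v$ and volumes $\mathrm{Vol}(T)=\sum_{v\in T}d_v$ are always taken in $G$. We write $e(T,T')$ for the number of edges between two disjoint sets, and $x(T)=\sum_{v\in T}x_v$. The rooted conductance of a set $S\ni r$ is
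$$\phi(S)=\min_{\emptyset\ne T\subseteq S\setminus\{r\}}\frac{e(T,S\setminus T)}{\mathrm{Vol}(T)}.$$
Constraint (4) of Aksoylar et al. is $\phi(S)\ge\gamma$. Taking $T=S\setminus\{r\}$ shows that it implies
$$\mathrm{Vol}(S\setminus\{r\})\le d_r/\gamma. \tag{1}$$

**Elevated mean detection:** For $K\ge2$ and $0<\gamma\le1$, let
$$\mathcal C_\gamma=\{S\ni r:\ |S|=K,\ \phi(S)\ge\gamma\}.$$
We observe $x$ drawn either from $P_0=N(0,I_n)$ or from $P_S=N(\mu1_S,I_n)$ with $S\in\mathcal C_\gamma$. The *risk* of a test is its type I error plus its largest type II error. The *minimax threshold* $\mu^*(\gamma)$ is the infimum of the $\mu>0$ at which some test has risk at most $1/2$.

**Competitive tests:** A test receives $(G,r,K,\gamma,\mu,x)$. It may be randomized, and a polynomial-time test reads real inputs to polynomially many bits. We call the test *$(\alpha,\beta)$-competitive* if its risk against $\mathcal C_\gamma$ is at most $1/2$ whenever
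$$\mathcal C_\gamma\ne\emptyset\quad\text{and}\quad\mu\ge\alpha\,\mu^*(\gamma/\beta).$$
Here $\alpha$ is the loss in signal strength. The slack $\beta\ge1$ weakens the benchmark, which allows for methods that enforce conductance only approximately.

**Two tools:** The first is the standard second moment bound (Arias-Castro et al., 2008; Addario-Berry et al., 2010).

**Lemma 2.1.** *If $S,S'$ are independent and identically distributed random sets, then*
$$\mathrm{TV}(P_0,\mathbb E P_S)\le\tfrac12\big(\mathbb E e^{\mu^2|S\cap S'|}-1\big)^{1/2}.$$

The second certifies conductance by flows.

**Lemma 2.2.** *(a) Suppose all $v\in S\setminus\{r\}$ can simultaneously send $\gamma d_v$ units of flow to $r$ inside $G[S]$, with at most one unit on each edge. Then $\phi(S)\ge\gamma$.*

*(b) Consider edge-disjoint paths that start at $r$ and cover at least $K$ vertices. Suppose each covered vertex $v$ lies on $p(v)$ of them, always at the same position. Call $d_v/p(v)$ the cost of $v\neq r$. If each path has total cost at most $1/\gamma$, then the $K$ vertices of smallest position, with ties broken by name, form a member of $\mathcal C_\gamma$.*

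## 3. Limits of Relaxation

### 3.1. The Integrality Gap

For $x\ge0$, the scan problem of Aksoylar et al. is
$$\mathrm{OPT}_\gamma=\max\{x(S)^2/|S|:\ r\in S,\ \phi(S)\ge\gamma\}.$$
Their relaxation $\mathrm{SDP}_\gamma$ maximizes $x^\top Mx$ over entrywise nonnegative $M\succeq0$ of trace one such that, for all $y\in\mathbb R^V$,
$$\sum_{uv\in E}M_{uv}(y_u-y_v)^2\ge\frac{\gamma^2}2\sum_vd_vM_{vv}(y_v-y_r)^2. \tag{2}$$
A simple example confirms that this relaxation alone does not suffice.

**Proposition 3.1.** *On the rooted complete binary tree with $x=1_V$, for $0<\gamma\le1/8$ and $\eta>0$,*
$$\mathrm{SDP}_\gamma=\Omega(n^{1-8\gamma}/\log n)\qquad\text{and}\qquad\mathrm{OPT}_\eta\le1+2/\eta.$$

To treat all efficient relaxations at once, we need a gadget.

### 3.2. Boxes

A *label cover* instance has left variables, right variables and constraints $e=(u,v,\pi_e)$, where $u$ is a left variable, $v$ is a right variable and $\pi_e:\{0,1\}^h\to\{0,1\}^h$. A labeling $\sigma$ satisfies $e$ if $\pi_e(\sigma_u)=\sigma_v$. We use the following consequence of the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998).

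> There is an absolute integer $C$ such that, for each fixed integer $k\ge2$, a polynomial-time reduction maps 3-CNF formulas to label cover instances with a fixed $h$ satisfying $1\le h\le C\log_2k$. If the formula is satisfiable, some labeling satisfies all constraints. Otherwise no labeling satisfies more than a $1/(2k^4)$ fraction.

By repeating constraints as evenly as possible, we may make their number any prescribed $F$ at least as large as the original number. The fraction in the unsatisfiable case is then at most $k^{-4}$.

The *box* of a formula is a graph with terminals $s,t$. All trees in it are complete binary trees of depth $h$, with leaves indexed by labels. Each variable $y$ has a tree $T_y$ with leaves $(y,a)$. For each constraint $e=(u,v,\pi_e)$ we form a piece $\Gamma_e$ from:

- the trees $T_u$ and $T_v$, with $s$ joined to the root of $T_u$ and $t$ joined to the root of $T_v$;
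- for each label $b$, a new tree $T_{e,b}$, whose root is joined to $(v,b)$ and whose leaf $a$ is joined to $(u,a)$ whenever $\pi_e(a)=b$.

The pieces share $s$, $t$ and the vertices of the variable trees, but each piece has its own copies of the edges. Finally, we subdivide every edge once.

The *load* $\ell(z)$ is the number of pieces containing $z$. The degree of $z$ in the box lies between $\ell(z)$ and $3\ell(z)$, and each terminal has degree and load $F$. Put
$$D=6h+8,\qquad Q=10\cdot4^h.$$
Each piece has at most $Q$ vertices, so the total load is at most $QF$. The vertices other than $s,t$ form the *interior*.

**Lemma 3.2.** *(a) If the formula is satisfiable, the box has $F$ edge-disjoint $s$–$t$ paths of length $D$. Each vertex $z$ that they use lies on exactly $\ell(z)$ of them, always at the same position.*

*(b) If the formula is unsatisfiable and $U$ is any set of interior vertices, then $s$ and $t$ can be separated in the subgraph induced by $U\cup\{s,t\}$ by deleting at most $(\ell(U)+F)/k$ edges.*

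Chakrabarty et al. (2013) earlier reduced label cover to undirected flow design. The form needed here is part (b), which bounds the flow through every vertex set in proportion to its load.

### 3.3. Rounding

**Theorem 3.3.** *There is an absolute constant $\gamma_0>0$ such that, for every fixed $0<\eta\le\gamma_0$, it is NP-hard, given $(G,r,t)$, to distinguish between the following cases:*

- *some set containing $r$ and $t$ has $\phi\ge\gamma_0$;*
- *every set containing $r$ and $t$ has $\phi<\eta$.*

Take $x=1_{\{t\}}$. Unless P = NP, no polynomial-time algorithm always returns a set with $\phi\ge\eta$ whose score is a positive fraction of $\mathrm{OPT}_{\gamma_0}$. This includes $\eta=\gamma_0^2/2$, the loss suggested by (2). So no efficiently solvable strengthening of the SDP admits such a rounding on general graphs.

## 4. Efficient Tests on General Graphs

Hardness of the scan problem does not by itself make testing hard, since a test sees random data and need not output a set. We now turn to testing. Let $N_r$ be the set of neighbors of $r$ of degree at most $2/\gamma$. Consider the test that rejects when
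$$\max_vx_v\ge\sqrt{2\log(10n)},\quad\text{or}\quad x(V)\ge2\sqrt n,\quad\text{or}\quad x(N_r)\ge2\sqrt{|N_r|}. \tag{3}$$

**Theorem 4.1.** *On every instance, test (3) is $(O(R\sqrt{\log n}),2)$-competitive.*

Our main result is the matching lower bound.

**Theorem 4.2.** *Fix $0<g<\kappa<1$, $\beta\ge1$ and $\epsilon>0$, and let $\rho=\min\{g,\kappa/2,(1-\kappa)/2\}$. Suppose a polynomial-time test is $(n^{\rho-\epsilon},\beta)$-competitive on all sufficiently large instances with $K=\lceil n^\kappa\rceil$ and $\gamma=1/\lceil n^g\rceil$. Then* NP ⊆ P/poly.

Here $R=\Theta(n^\rho)$, so the two theorems have the same exponent for every fixed $\beta\ge2$. On the hard instances the minimax threshold is $\Theta(K^{-1/2})$, as if the anomalous set were known. For $\kappa=1/2$ and $1/4\le g<1/2$, this threshold is $\Theta(n^{-1/4})$. Yet efficient tests fail at signal strength of order $n^{-\epsilon}$, so they do hardly better than taking the largest observation.

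### 4.1. The Construction

We arrange boxes along branching corridors. A large set of high rooted conductance must either stay near the root or send flow along the corridors, and it can afford that flow only through satisfiable boxes. If each corridor has one satisfiable route, a test that knows these routes knows where to look. An efficient test cannot tell them from the others.

**Parameters:** We may assume $\epsilon<\min\{\rho,\kappa-g\}$. Since $D=O(\log k)$, we can fix $k$ so that
$$k\ge64B^2,\qquad\text{where }B=\lceil6D\beta\rceil.$$
Set $\lambda=16B$ and
$$F=\lceil n^{\epsilon/2}\rceil,\qquad\Lambda=\Big\lfloor\frac1{3D\gamma}\Big\rfloor,\qquad L=\lfloor\Lambda/\lambda\rfloor,\qquad q=\Big\lceil\frac K{F\Lambda}\Big\rceil.$$
Let $2^H$ be the largest power of two not exceeding $n^{2\rho-\epsilon}$, and let $2^{H_0}$ be the largest not exceeding $\min\{2^H,\Lambda\}$. For large $n$,
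$$\Lambda\ge\lambda,\qquad\gamma\Lambda/\beta\ge1/B,\qquad L\ge\Lambda/(2\lambda),\qquad K\le qF\Lambda\le2K. \tag{4}$$
Implied constants in this construction depend only on $g,\kappa,\beta,\epsilon$.

**Corridors:** There are $q$ corridors, each a layered de Bruijn graph. For $0\le i\le L+\Lambda$, the *junctions* of level $i$ are the bit strings of length $\min\{H_0+i,H\}$. A *link* of level 0 joins $r$ to each junction of level 0. For $i\geq1$, each junction of level $i-1$ has two links of level $i$. They lead to the junctions obtained by appending a bit and, if the length then exceeds $H$, dropping the first bit.

Each link of level at most $L$ receives a formula and is replaced by its box, with $s$ at the end nearer the root. Each later link is replaced by $F$ paths of length two. The new vertices inherit the level of their link. Vertices of level above $L$ are called *light*.

**Padding:** We raise the degree of each vertex $z$ of level 0 to $\Lambda\ell(z)$, and that of each vertex of levels $1,\dots,L$ to $\lambda\ell(z)$. For a junction, $\ell(z)=F$. The added edges lead to distinct vertices of a clique.

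There are at most $5q\Lambda2^H$ links. We reserve $QF$ vertex names for each, so that the names within a box depend only on its link and its formula. The number of added edges is at most $qQF(2^{H_0}\Lambda+2^{H+1}L\lambda)$. Thus the reserved names and the added edges both number $O(K2^H)=O(n^{1-\epsilon})$. The clique consists of all $n-o(n)$ unused names.

**Routes:** A *route* $\omega$ specifies $H_0+L+\Lambda$ bits per corridor, and so selects one link at each level of each corridor. Suppose the selected boxes are satisfiable, and fix one satisfying labeling per formula. Lemma 3.2(a) gives $F$ edge-disjoint paths from $r$ through each corridor. Each has cost at most
$$D\Lambda+LD\lambda+6\Lambda\le3D\Lambda\le1/\gamma.$$
Together they cover at least $qF\Lambda\ge K$ vertices. Lemma 2.2(b) yields a set $S_\omega\in\mathcal C_\gamma$. **This set depends only on $\omega$ and the formulas on the selected links.**

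### 4.2. One Route and All Routes

**Lemma 4.3.** *If the satisfiable boxes are exactly those selected by one route, then $\mu^*(\gamma/\beta)\le C_1/\sqrt K$, where $C_1=512B^2\sqrt Q$.*

**Lemma 4.4.** *If all boxes are satisfiable, $\omega$ is uniform and $\mu=O(n^{\rho-\epsilon}/\sqrt K)$, then $\mathrm{TV}(P_0,\mathbb E P_{S_\omega})=o(1)$, uniformly over the formulas.*

To prove Theorem 4.2, we pass from the first situation to the second one box at a time. Only unselected boxes change, so the observations can be held fixed. A competitive test must react to one of these changes, and it therefore distinguishes satisfiable from unsatisfiable formulas.

## 5. Explicit Graphs

Theorem 4.2 charges a test for the time it spends analyzing the graph, and it allows only constant slack. Under a different assumption both restrictions can be removed, at the price of a smaller exponent. The planted clique conjecture states that polynomial-time tests cannot detect a clique of size $N^{1/2-\Omega(1)}$ planted in $G(N,1/2)$ with nonvanishing advantage.

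**Theorem 5.1.** *Under the planted clique conjecture, there are $c>0$ and an explicit sequence of instances on which no polynomial-time test is $(n^c,n^c)$-competitive. If the conjecture holds for polynomial-size circuits, this remains true for tests with polynomial-size advice depending arbitrarily on the instance.*

**Future work:** The graphs in Theorems 3.3, 4.2 and 5.1 have unbounded degree, so these theorems do not apply to lattices. Theorem 4.2 also leaves out the range $\gamma\le1/K$, which includes plain connectivity. We have not determined the best exponent in Theorem 5.1.

## Appendix

### A. Proofs for Sections 2 and 3

**Proof of Lemma 2.2.** For (a), a set $T\subseteq S\setminus\{r\}$ sends $\gamma\mathrm{Vol}(T)$ units across $e(T,S\setminus T)$ edges of capacity one.

For (b), the chosen set contains a prefix of each path, and each chosen vertex $v$ lies on $p(v)$ of these prefixes. Split its supply equally among them. The cost bound puts at most one unit on each edge, so (a) applies. ∎

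**Proof of Proposition 3.1.** Let the tree have depth $H$. Put $z=(1-2\gamma)/\sqrt2$, $m_v=z^{\mathrm{depth}(v)}$ and $M=mm^\top/\sum_vm_v^2$.

To check (2), assume $y_r=0$. Write $\|y\|^2=\sum_{v\ne r}m_v^2y_v^2$, and let $y'_v$ be the value of $y$ at the parent of $v$. Then $\|y'\|\le\sqrt2z\|y\|$, so $\|y-y'\|\ge2\gamma\|y\|$. Therefore
$$\sum_{uv\in E}m_um_v(y_u-y_v)^2\ge\|y-y'\|^2\ge4\gamma^2\|y\|^2.$$
This gives (2), because all degrees are at most 3. The objective is
$$\frac{(\sum_vm_v)^2}{\sum_vm_v^2}\ge\frac{(2z)^{2H}}{H+1}\ge\frac{2^{H(1-8\gamma)}}{H+1},$$
where we used $1-2\gamma\ge2^{-4\gamma}$. The bound on $\mathrm{OPT}_\eta$ follows from (1). ∎

**Proof of Lemma 3.2.** (a) Let $\sigma$ satisfy all constraints. In $\Gamma_e$, go from $s$ down $T_u$ to $(u,\sigma_u)$, up $T_{e,\sigma_v}$, across to $(v,\sigma_v)$, and up $T_v$ to $t$. This path has $3h+4$ edges before subdivision. All constraints at a variable use the same branch of its tree, which gives the remaining claims.

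(b) Let $A_y=\{a:(y,a)\in U\}$, and let $\deg y$ count the constraints at $y$. Write $\ell_1$ and $\ell_2$ for the sums of $|A_y|\deg y$ over left and right variables, respectively. Then $\ell_1+\ell_2\le\ell(U)$. For each $e=(u,v,\pi_e)$, delete edges of $\Gamma_e$ as follows.

1. If $|A_u|>k$, delete the edge at $s$.
2. Otherwise, for each $a\in A_u$ with $\pi_e(a)\in A_v$, delete the edge leading from $(u,a)$ toward $T_{e,\pi_e(a)}$.

Suppose a simple $s$–$t$ path in $U\cup\{s,t\}$ survives. It begins by entering some $T_u$ with $|A_u|\le k$. Until it first meets the tree of a right variable, it stays in pieces of constraints at $u$. It first meets such a tree at a leaf $(v,b)$, coming from some $T_{e,b}$. It entered $T_{e,b}$ from a leaf $(u,a)$ with $\pi_e(a)=b$. Since $a\in A_u$ and $b\in A_v$, it used a deleted edge, a contradiction.

Rule 1 deletes at most $\ell_1/k$ edges. At most $\ell_2/k^2$ constraints have $|A_v|>k^2$, so Rule 2 deletes at most $\ell_2/k$ edges in their pieces.

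For the other deletions, label each variable independently and uniformly from $A_y$, or arbitrarily if $A_y$ is empty. Each remaining deleted edge specifies a satisfying pair of labels that is chosen with probability at least $k^{-3}$. For a fixed constraint these events are disjoint. Soundness bounds the number of these edges by $k^3\cdot k^{-4}F=F/k$. ∎

**Proof of Theorem 3.3.** Put $p=28C$ and $\gamma_0=1/(10p)$, and fix an integer $k>4/\eta^4$. Before subdivision, the edges of a box fall into $3h+4$ layers, which we number from $t$ toward $s$. Form $G$ by replacing each edge of layer $j$ with $w_j=2^{\lfloor j/p\rfloor}$ paths of length two. Set $r=s$. The largest multiplicity $w$ satisfies $w\le2^{7h/p}\le k^{1/4}$.

Suppose the formula is satisfiable. Let $S$ consist of the paths of Lemma 3.2(a), with all copies of their midpoints. An original vertex $z$ whose layer toward the root is $j$ has degree at most $3w_j\ell(z)$. Split its supply $\gamma_0d_z$ equally among its $\ell(z)$ paths. In each layer, split the arriving flow equally among the parallel copies, and let each midpoint add its own supply $2\gamma_0$. An edge of layer $i$ then carries at most
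$$\frac{5\gamma_0}{w_i}\sum_{j\le i}w_j\le10p\gamma_0=1.$$
Hence $\phi(S)\ge\gamma_0$.

Suppose the formula is unsatisfiable and some $S\ni r,t$ has $\phi(S)\ge\eta$. Let $U$ be the set of interior vertices of the box that have a copy in $S$. By (1), $\ell(U)\le\mathrm{Vol}(S\setminus\{r\})\le wF/\eta$. Deleting all copies of the edges from Lemma 3.2(b) separates $t$ from $r$ in $G[S]$. The component of $t$ has volume at least $F$, so
$$\eta F\le\frac{w(wF/\eta+F)}k\le\frac{2F}{\eta\sqrt k}.$$
This contradicts the choice of $k$. ∎

### B. Proofs for Section 4

**Proof of Theorem 4.1.** Let $S\in\mathcal C_\gamma$, and let $S_1$ be the set of neighbors of $r$ in $S$. Then
$$|S_1|\ge\gamma\mathrm{Vol}(S\setminus\{r\})\ge\gamma\max\{K-1,\mathrm{Vol}(S_1)\}.$$
So at least half of $S_1$ lies in $N_r$, and $|S\cap N_r|\ge\gamma K/4$.

Test (3) has type I error at most $0.15$. Its type II error is at most $0.16$ once the mean of one of the tested sums or coordinates exceeds its threshold by a standard deviation. Its risk is therefore below $1/2$ whenever
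$$\mu\ge\min\Big\{1+\sqrt{2\log(10n)},\ \frac{3\sqrt n}K,\ \frac{12\sqrt{|N_r|}}{\gamma K}\Big\}. \tag{5}$$

We claim that
$$\mu^*(\gamma/2)\ge\frac1{4\sqrt K}\qquad\text{and}\qquad\mu^*(\gamma/2)\ge\frac14\min\Big\{1,\frac{\sqrt{|N_r|}}K\Big\}. \tag{6}$$
The first bound is Lemma 2.1 applied to a fixed set. It implies the second when $|N_r|<K$.

Otherwise, choose $K-1$ disjoint groups in $N_r$, each of size at least $|N_r|/(2K)$. Let $S$ contain $r$ and one uniform vertex from each group. The edges to $r$ alone show that $S\in\mathcal C_{\gamma/2}$. For $\mu$ at most the second bound in (6),
$$\mathbb Ee^{\mu^2|S\cap S'|}\le\exp\big(\mu^2+4\mu^2K^2/|N_r|\big)\le e^{5/16}<2.$$
Lemma 2.1 shows that every test has risk above $1/2$, which proves (6).

Dividing (5) by the first bound in (6) gives ratios $O(\sqrt{K\log n})$ and $O(\sqrt{n/K})$. Dividing by the second gives $O(\max\{1/\gamma,\sqrt{\log n}\})$. ∎

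**Proof of Lemma 4.3.** Put $\eta=\gamma/\beta$. Let $W$ consist of $r$, the interiors of all boxes of level 0, and the interiors of all selected boxes. By (4),
$$|W|\le q(2^{H_0}+L)QF\le4QK.$$
We show that every $S\in\mathcal C_\eta$ satisfies
$$|S\cap W|\ge K/(128B^2). \tag{7}$$
At $\mu=C_1/\sqrt K$, the statistic $x(W)/\sqrt{|W|}$ then has mean at least 2 under every alternative. Thresholding it at 1 gives risk below $1/2$.

*Step 1: cuts.* The set $S$ avoids the clique. Indeed, a nonempty intersection $T$ with the clique would have $e(T,S\setminus T)\le|T|$ and $\mathrm{Vol}(T)\ge|T|n/2$, whereas $\eta>2/n$ for large $n$.

For a box $X$, let $U_X$ be the part of its interior in $S$. If both terminals lie in $S$, let $c(X)$ be the size of a minimum cut between them in $X[U_X\cup\{s,t\}]$. Otherwise put $c(X)=0$. Cutting the edges at $s$ shows that $c(X)\le\min\{F,|U_X|\}$.

For $0\le i\le L$, let $Y_i$ consist of the vertices of $S$ that are junctions of level $i$ or have level above $i$. Enlarge $Y_i$ within each box of level $i$ as follows. If both terminals are in $S$, add the $t$-side of a minimum cut. If only $t$ is in $S$, add $U_X$. If $t\notin S$, add nothing. Only the edges of the chosen cuts leave the enlarged set in $G[S]$, so
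$$\sum_{X\text{ of level }i}c(X)\ge\eta\,\mathrm{Vol}(Y_i). \tag{8}$$

*Step 2: level 0 limits the volume.* Let $X$ be an unsatisfiable box of level 0 with $t\in S$. At most $2F$ edges of $G[S]$ leave $U_X$. Hence $\eta\Lambda\ell(U_X)\le2F$, and (4) gives $\ell(U_X)\le2BF$. By Lemma 3.2(b),
$$c(X)\le\frac{3BF}k\le\frac F{2B}\le\frac{\eta\Lambda F}2=\frac{\eta d_t}2.$$
Different boxes of level 0 have different terminals $t$, and only $q$ of them are satisfiable. Thus (8) gives $\eta\mathrm{Vol}(Y_0)\le qF+\eta\mathrm{Vol}(Y_0)/2$. Consequently
$$\mathrm{Vol}(Y_0)\le2qF/\eta\le4BK. \tag{9}$$

*Step 3: the flow must use the selected boxes.* Since $S\setminus Y_0\subseteq W$, we may assume $|Y_0|\ge3K/4$. Padded vertices have degree at least $\lambda=16B$, so by (9) at most $K/4$ of them lie in $Y_0$. Therefore $S$ has at least $K/2$ light vertices. Summing (8) over $1\le i\le L$ gives
$$\sum_{X\text{ of levels }1,\dots,L}c(X)\ge\frac{L\eta K}2\ge\frac K{4B\lambda}.$$

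An unsatisfiable box in this sum with $t\in S$ contributes at most
$$\frac{\ell(U_X)+F}k=\frac{\mathrm{Vol}(U_X)+d_t}{\lambda k}.$$
Each junction is the terminal $t$ of at most two boxes. So all unsatisfiable boxes together contribute at most
$$\frac{2\mathrm{Vol}(Y_0)}{\lambda k}\le\frac{8BK}{64B^2\lambda}=\frac K{8B\lambda}.$$
The selected boxes therefore contribute at least $K/(8B\lambda)=K/(128B^2)$. Since $c(X)\le|U_X|$, this proves (7). ∎

**Proof of Lemma 4.4.** Take two independent uniform routes through one corridor, and let $Z_i$ indicate that they use the same junction at level $i$. Then $\mathbb EZ_i=2^{-\min\{H_0+i,H\}}$. Indicators whose indices are congruent modulo $H$ depend on disjoint sets of bits and are independent. If $0\le\tau\le1/H$, Hölder's inequality over the $H$ residue classes gives
$$\mathbb Ee^{\tau\sum_iZ_i}\le\exp\Big(\frac{e^{H\tau}-1}H\sum_i\mathbb EZ_i\Big)\le\exp\Big(2\tau\big(2^{1-H_0}+3\Lambda2^{-H}\big)\Big). \tag{10}$$
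The last step uses that there are at most $3\Lambda$ levels.

The two sets share at most $QFZ_i$ vertices of level $i$ in this corridor. Take $\tau=\mu^2QF$. Since $2\rho\le\kappa$, we have $H\tau=O(n^{-3\epsilon/2}\log n)=o(1)$. Also $2^{-H_0}\le2/\Lambda+2^{-H}$ and $q\tau\le2Q\mu^2K/\Lambda$. Multiplying (10) over the $q$ independent corridors and including the root,
$$\log\mathbb Ee^{\mu^2|S_\omega\cap S_{\omega'}|}\le\mu^2+O\big(\mu^2K(\Lambda^{-2}+2^{-H})\big).$$
This is $O(n^{-\epsilon})$, because $\mu^2K=O(n^{2\rho-2\epsilon})$, $\Lambda=\Omega(n^\rho)$ and $2^H=\Omega(n^{2\rho-\epsilon})$. Apply Lemma 2.1. ∎

**Proof of Theorem 4.2.** We combine a hybrid argument with the minimax and sampling argument familiar from the hard-core lemma (Impagliazzo, 1995).

Fix a large formula length $m$. Choose $n$ polynomial in $m$ so that $F$ is at least the number of constraints produced from any $m$-bit formula. Choose a rational $\mu$ between $C_1n^{\rho-\epsilon}/\sqrt K$ and twice that value. Let $\mathcal Y$ and $\mathcal N$ be arbitrary distributions on satisfiable and unsatisfiable $m$-bit formulas, respectively.

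Number the boxes $1,\dots,J$, where $J\le n$. For $0\le j\le J$, experiment $j$ is as follows.

1. Draw a uniform route $\omega$.
2. Draw independent formulas, from $\mathcal Y$ for boxes that are selected or have number at most $j$, and from $\mathcal N$ for the others.
3. Toss a fair coin to draw $x$ from $P_0$ or $P_{S_\omega}$, and run the test on the resulting graph.

Let $p_j$ be the probability that the test answers correctly. Lemma 4.3 and competitiveness give $p_0\ge3/4$. In experiment $J$ the formulas are independent of $\omega$, so Lemma 4.4 gives $p_J\le1/2+o(1)\le5/8$. Hence $p_{j-1}-p_j\ge1/(8n)$ for some $j$.

Couple experiments $j-1$ and $j$ so that they differ only in the formula of box $j$, and only when that box is unselected. In that case $x$ does not depend on this formula. By averaging, we can fix a route that does not select box $j$, the other formulas, the coin, $x$ and the randomness of the test, while preserving the difference. What remains is a circuit $f$ that takes one formula, builds the graph, runs the test, and reports whether the answer is correct. It satisfies
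$$\mathbb E_{\mathcal N}f-\mathbb E_{\mathcal Y}f\ge1/(8n).$$
Its size is bounded by a polynomial in $m$ that does not depend on $\mathcal Y$ or $\mathcal N$.

Now consider the finite zero-sum game in which one player chooses a circuit $f$ of this size. The other chooses a satisfiable formula $\psi$ and an unsatisfiable formula $\psi'$, and the payoff is $f(\psi')-f(\psi)$. We have shown that the first player can earn $1/(8n)$ against every mixed strategy. By the minimax theorem, one distribution over circuits satisfies
$$\mathbb E_ff(\psi')-\mathbb E_ff(\psi)\ge1/(8n)\quad\text{for all such }\psi,\psi'.$$
By Hoeffding's inequality and a union bound, some list of $O(mn^2)$ circuits approximates these expectations within $1/(32n)$ on all $m$-bit inputs. Comparing their average with a fixed threshold decides satisfiability. Thus 3-SAT has polynomial-size circuits. ∎

### C. Proof of Theorem 5.1

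We use the following case of the biclustering lower bound of Brennan et al. (2018), which they prove by a randomized polynomial-time reduction.

> Under the planted clique conjecture, there is a sequence of parameters with $N\to\infty$, $m=N^{1/3+o(1)}$ and $\theta=N^{-1/30+o(1)}$ for which the following holds. No polynomial-time test has type I plus type II error eventually below $2/3$ in distinguishing an $N\times N$ standard Gaussian matrix from one with $\theta$ added on a uniformly random $m\times m$ submatrix.

*The graph.* Set
$$\beta=\lceil m^{1/10}\rceil,\quad\lambda=48\beta,\quad F=m^2,\quad w=m^3,\quad\Lambda=\lambda w,\quad\gamma=\frac1{12\Lambda},\quad K=F\Lambda.$$
Create vertices $r,s,t$, together with $N$ row vertices and $N$ column vertices.

- Join $r$ to $s$ by $F$ paths of length two.
- Join $s$ to each row, and each column to $t$, by $m$ paths of length two.
- Join each row $i$ to each column $j$ by a path with a set $E_{ij}$ of $w$ interior vertices.
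- Make $t$ the only level-0 junction of a corridor with $H_0=0$, $2^H\in[\Lambda,2\Lambda)$ and $\Lambda$ further levels, all light.

Pad $s$ and $t$ to degree $\Lambda F$, rows and columns to degree $\Lambda m$, and all other vertices strictly between $r$ and $t$ to degree $\lambda$. As before, the added edges lead to distinct vertices of a clique. Take the smallest clique that permits this and has more than $1+\beta/\gamma$ vertices. The graph has $n=N^{O(1)}$ vertices, so $\beta\ge n^c$ for some $c>0$.

*Planted sets.* An $m\times m$ submatrix $I\times J$ and a route $\omega$ give $F$ edge-disjoint paths from $r$, one through each $E_{ij}$ with $(i,j)\in I\times J$. Each has cost at most $4\Lambda+(w+3)\lambda+6\Lambda\le1/\gamma$. Lemma 2.2(b) yields $S_{I,J,\omega}\in\mathcal C_\gamma$. The paths cover only $Fw+O(F)<K$ vertices up to $t$, so this set contains all of those vertices.

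*The minimax threshold.* Let $S\in\mathcal C_{\gamma/\beta}$. It avoids the clique, and (1) gives $\mathrm{Vol}(S\setminus\{r\})\le12\beta K$. Thus $S$ has at most $12\beta m$ rows and columns in total. It also has at most $K/4$ padded vertices, and hence at least $K/2$ light ones.

Deleting one edge from each row–column path contained in $S$ separates the light vertices from $r$ in $G[S]$. So $S$ contains at least $(\gamma/\beta)K/2=F/(24\beta)$ such paths.

Put $y_{ij}=x(E_{ij})/\sqrt w$, and scan the standardized sums of $y$ over all square submatrices of side $12\beta m$. There are at most $N^{24\beta m}$ of them, so under $P_0$ the maximum is $O(\sqrt{\beta m\log N})$ with probability $1-o(1)$. Under $P_S$, one of them has mean at least $\mu\sqrt w\,m/(288\beta^2)$. Therefore
$$\sqrt w\,\mu^*(\gamma/\beta)=O\big(\beta^{5/2}\sqrt{(\log N)/m}\big)=m^{-1/4+o(1)}.$$
Since $\theta=m^{-1/10+o(1)}$, a $(\beta,\beta)$-competitive test has risk at most $1/2$ at $\mu=\theta/\sqrt w$ for large $N$.

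*The reduction.* Given a matrix $Y$, set the coordinates on $E_{ij}$ to $(Y_{ij}/\sqrt w)\mathbf 1$ plus a fresh standard Gaussian vector projected orthogonally to $\mathbf 1$. Fill all other coordinates with fresh standard Gaussians. A null matrix produces exactly $P_0$. A matrix planted on $I\times J$ produces identity covariance, with mean $\mu$ on the corresponding sets $E_{ij}$ and mean zero elsewhere.

The latter law differs from $\mathbb E_\omega P_{S_{I,J,\omega}}$ only on the coordinates outside the sets $E_{ij}$. Under both laws, those coordinates are independent of the rest. On them, the sets for two independent routes overlap in at most $O(F)+(F+1)\sum_iZ_i$ vertices.

Apply (10) with $\tau=\mu^2(F+1)=O(1/m)$. Since $H=O(\log m)$ and $2^H\ge\Lambda$, Lemma 2.1 shows that the two laws are at total variation distance $o(1)$. A $(\beta,\beta)$-competitive test would therefore solve the matrix problem with error at most $1/2+o(1)$, a contradiction.

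Finally, the instance depends only on $N$ and $m$. Any advice about it can be built into a circuit, which proves the second assertion. ∎
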